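\documentclass[11pt]{article}

\usepackage[margin=1.25in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{tcolorbox}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Exp}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calX}{\mathcal{X}}

\title{\bf Stable and Fair Classification by a Single Comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A fair classifier should not change much when one training sample changes.
Huang and Vishnoi showed that regularized empirical risk minimization under a fixed convex fairness constraint is uniformly stable, and they bounded its excess risk.
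We give an elementary proof of both guarantees, with the same constants and without their differentiability assumption.
If two neighboring training sets gave classifiers farther apart than a certain distance, then pulling the classifiers together to exactly that distance would lower the sum of the two objectives.
Moving two minimizers toward each other is an idea of Bousquet and Elisseeff.
Our choice of the final distance yields the optimal stability constant in one comparison, with no derivative, limit, Bregman divergence or lemma on strongly convex functions.
\end{abstract}

\tableofcontents
\newpage

\section{Introduction}
\label{sec:intro}

Classifiers that inform decisions about people are often trained under a fairness constraint, such as a bound on the covariance between the prediction and a sensitive attribute~\cite{zafar}.
Friedler et al.~\cite{friedler} found that the behavior of several fair classifiers varies noticeably with the split of the data into training and test sets.
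This matters in lending or hiring, where an individual's outcome should not hinge on which few records happened to be collected.

In response, Huang and Vishnoi~\cite{hv} added a regularizer $\lambda\|f\|_k^2$ to the fairness-constrained program.
Their main result~\cite[Theorem 3.2]{hv} concerns $N$ samples, a convex loss that is $\sigma$-Lipschitz in the prediction, and a kernel with $k(x,x)\leq\kappa^2$.
It says that replacing a sample changes the loss at any point by at most $\frac{\sigma^2\kappa^2}{\lambda N}$.
It also bounds the expected excess risk over an optimal fair classifier of norm at most $B$ by $\frac{\sigma^2\kappa^2}{\lambda N}+\lambda B^2$.
Their proof uses Bregman divergences and first-order conditions at constrained optima, and it invokes a theorem of~\cite{ssss} for the risk bound.

\subsection{Our contributions}
\label{subsec:contribution}

We prove this result (Theorem~\ref{thm:main}) directly from the definitions.
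Put $r=\frac{\sigma\kappa}{\lambda N}$, and suppose that the minimizers for two neighboring training sets are at distance $d>r$.
Move them symmetrically toward each other until their distance is $r$.
The total loss rises by at most $\lambda r(d-r)$, while the regularizers fall by $\frac{\lambda}{2}(d^2-r^2)$.
The second quantity is larger, which contradicts optimality.
This gives stability, and one standard averaging step then gives the risk bound.
Section~\ref{sec:proof} contains the whole proof and relies on no cited result.

Short proofs of stability for regularized risk minimization are already known, so we should say exactly what is saved.
Every earlier proof we know that attains the constant $\frac{\sigma^2\kappa^2}{\lambda N}$ has an infinitesimal step.
That step is a first-order optimality condition, a quadratic growth lemma derived by differentiation or a limit, or a step size sent to zero.
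We remove this step and put no lemma in its place: each minimizer is compared with just one explicit feasible point.
The same comparison covers nondifferentiable losses, the refinement for linear models in~\cite{hv}, and approximate minimizers.

As in the proof in~\cite{hv}, the fairness constraint must be the same for both training sets.
We show by an example that the statement is false otherwise (Remark~\ref{remark:scope}).

\subsection{Other related work}
\label{subsec:related}

The closest work is that of Bousquet and Elisseeff~\cite{be}.
Their Lemma~20 moves two minimizers toward each other by a fraction $t$ of their distance and uses convexity to discard the shared samples.
We take this exchange from them.
They obtain their bound for kernel methods through Bregman divergences, which is the route adapted in~\cite{hv}.
Later uses of the exchange either take $t=1/2$ and lose a factor of two, e.g.,~\cite{agarwal,wibisono}, or keep $t$ free and need it arbitrarily small, e.g.,~\cite[Appendix C]{kadri}.
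What we add is the choice of $t$ as a function of the distance between the minimizers; see Remark~\ref{remark:step}.
We have not seen this choice elsewhere.

The usual textbook proof follows Shalev-Shwartz, Shamir, Srebro and Sridharan~\cite{ssss}; see~\cite[Chapter 13]{ssbd} and~\cite{hardt}.
It shows that the objective is strongly convex, deduces that it grows quadratically away from its minimizer, and then compares the two objectives.
It works over a convex feasible set, and it gives the constant of~\cite{hv} if the growth inequality is used at both minimizers.
Related perturbation lemmas and recent variants of the result appear in~\cite{attia,vary,angelopoulos}.

Our passage from stability to risk is the standard renaming of samples~\cite[Lemma 7]{be},~\cite[Chapter 13]{ssbd}.
We write it out and claim no novelty for it.

\section{The Model}
\label{sec:model}

\subsection{Preliminaries}

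We keep the setting of~\cite{hv}.
A sample $s=(x,z,y)$ lies in $\calD=\calX\times[p]\times\{-1,1\}$ and consists of features, a sensitive attribute and a label.
Classifiers belong to a reproducing kernel Hilbert space (RKHS) $\calF$ of real functions on $\calX$, with kernel $k$ and norm $\|\cdot\|_k$.
Since $f(x)=\langle f,k(x,\cdot)\rangle$, the Cauchy--Schwarz inequality gives
\begin{equation}
\label{eq:rkhs}
|f(x)|\leq\sqrt{k(x,x)}\,\|f\|_k .
\end{equation}
The loss of $f$ on $s$ is $L(f,s)$, and $L$ is called convex if it is convex in $f$ for each $s$.
For a distribution $\Im$ on $\calD$, the risk of $f$ is $R(f):=\Exp_{s\sim\Im}[L(f,s)]$.
An algorithm $\calA$ maps a training set $S=(s_1,\ldots,s_N)$ to a classifier $\calA_S$.
As usual, quantities under an expectation are taken to be measurable.

\subsection{Stability measure}

We write $S^i$ for the result of replacing $s_i$ in $S$ by a sample $s_i'$.

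\begin{definition}[\textbf{Uniform stability~\cite{be,hv}}]
An algorithm $\calA$ is $\beta$-uniformly stable if
$|L(\calA_S,s)-L(\calA_{S^i},s)|\leq\beta$
for all $S\in\calD^N$, $i\in[N]$ and $s_i',s\in\calD$.
\end{definition}

\subsection{The stable and fair optimization problem}

Fairness is expressed by a map $\Omega:\calF\to\R^a$ with convex coordinates.
Thus the set $\calC:=\{f\in\calF:\Omega(f)\leq0\}$ of fair classifiers is convex.
For $\lambda>0$, the program of~\cite{hv} is the following.

\begin{tcolorbox}
\begin{equation}
\tag{Stable-Fair}
\label{eq:prog}
\min_{f\in\calC}\ F_S(f),
\qquad
F_S(f):=\frac1N\sum_{j\in[N]}L(f,s_j)+\lambda\|f\|_k^2 .
\end{equation}
\end{tcolorbox}

\section{Theoretical Results}
\label{sec:results}

This section states the main theorem and two consequences.
Besides convexity, they need a Lipschitz condition on the loss.

\begin{definition}[\textbf{$\sigma$-admissible~\cite{be}}]
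\label{def:admissible}
A loss $L$ is $\sigma$-admissible if, for all $f,f'\in\calF$ and $s=(x,z,y)\in\calD$,
\[
|L(f,s)-L(f',s)|\leq\sigma\,|f(x)-f'(x)| .
\]
\end{definition}

\noindent
This is the condition used in the proofs of~\cite{hv}.\footnote{The display in~\cite[Definition 3.1]{hv} compares one classifier at two points. The sentence after it and the proofs treat it as Lipschitz continuity in the prediction, as does~\cite{be}, to which the definition is attributed.}

\subsection{Main theorem for Program (Stable-Fair)}

The following is~\cite[Theorem 3.2]{hv} with the differentiability assumption removed.

\begin{theorem}[\textbf{Stability and risk guarantee}]
\label{thm:main}
Assume that $k(x,x)\leq\kappa^2$ for all $x\in\calX$, and that $L$ is convex and $\sigma$-admissible.
For each $S\in\calD^N$, let $\calA_S$ be a minimizer of Program~\eqref{eq:prog}.
Then:
\begin{enumerate}
\item $\calA$ is $\frac{\sigma^2\kappa^2}{\lambda N}$-uniformly stable.
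\item Every $f^\star\in\calC$ with finite risk and $\|f^\star\|_k\leq B$ satisfies
\[
\Exp_{S\sim\Im^N}[R(\calA_S)]-R(f^\star)\leq\frac{\sigma^2\kappa^2}{\lambda N}+\lambda B^2 .
\]
In particular, this holds for an optimal fair classifier of norm at most $B$.
\end{enumerate}
\end{theorem}

\begin{remark}
\label{remark:scope}
In~\cite{hv}, the constraint is first written $\Omega_S$ and then abbreviated to $\Omega$.
The theorem has to be read with $\Omega$ independent of $S$.
Its comparator $f^\star$ is defined from $\Omega$ before $S$ is drawn, and the proof of~\cite[Lemma 4.1]{hv} needs each minimizer to be feasible for the other program.
No proof can avoid this reading: if the constraint is recomputed from $S$, the stability parameter need not even tend to zero as $N$ grows.
For a fixed constraint, the constant in part~1 is optimal.
Both examples are in Appendix~\ref{sec:examples}.
\end{remark}

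\subsection{Stability guarantee for linear models}

The proof uses $\sigma$ and $\kappa$ only to bound the Lipschitz constant of the loss on $\calC$.
It therefore also gives~\cite[Theorem 3.6]{hv}.
We state the convexity assumption used there explicitly and check the Lipschitz bound in Appendix~\ref{sec:linear}.

\begin{corollary}[\textbf{Linear models}]
\label{cor:linear}
Let $k(x,x')=\langle\phi(x),\phi(x')\rangle$ with $\phi:\calX\to\R^m$, and write $f_\alpha=\alpha^\top\phi(\cdot)$.
Assume that $L(f_\alpha,s)$ is convex and differentiable in $\alpha$, and that $\|\nabla_\alpha L(f_\alpha,s)\|_2\leq G$ whenever $f_\alpha\in\calC$ and $s\in\calD$.
Then both conclusions of Theorem~\ref{thm:main} hold with $G$ in place of $\sigma\kappa$.
\end{corollary}

\subsection{Specific losses}

The hinge loss $\max\{0,1-yf(x)\}$ and the logistic loss $\ln(1+e^{-yf(x)})$ are convex and $1$-admissible.
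Theorem~\ref{thm:main} applies directly to both, although the first is not differentiable.

\begin{corollary}[\textbf{Soft margin SVMs and logistic regression}]
If $k(x,x)\leq\kappa^2$ on $\calX$, then solving Program~\eqref{eq:prog} with either loss is $\frac{\kappa^2}{\lambda N}$-uniformly stable.
\end{corollary}

\section{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}

\begin{proof}
Put $\rho:=\sigma\kappa$ and $r:=\frac{\rho}{\lambda N}$.
By Definition~\ref{def:admissible} and~\eqref{eq:rkhs},
\begin{equation}
\label{eq:lip}
|L(f,s)-L(f',s)|\leq\rho\,\|f-f'\|_k
\qquad\text{for all } f,f'\in\calC,\ s\in\calD .
\end{equation}

\medskip\noindent\textbf{Stability.}
Let $g=\calA_S$, $g'=\calA_{S^i}$ and $d=\|g-g'\|_k$.
Suppose that $d>r$.
Move $g$ and $g'$ toward each other, each by the distance $(d-r)/2$, and call the resulting points $h$ and $h'$.
They lie on the segment from $g$ to $g'$, hence in $\calC$, and they satisfy
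\[
h+h'=g+g',\qquad\|h-h'\|_k=r .
\]
The move affects three kinds of terms in $F_S(g)+F_{S^i}(g')$.
\begin{itemize}
\item \emph{The shared samples.}
We have $h=(1-t)g+tg'$ and $h'=tg+(1-t)g'$ with $t=\frac{d-r}{2d}$.
So convexity gives $L(h,s_j)+L(h',s_j)\leq L(g,s_j)+L(g',s_j)$ for each $j\neq i$.

\item \emph{The samples $s_i$ and $s_i'$.}
By~\eqref{eq:lip}, each of these two terms rises by at most $\frac{\rho}{N}\cdot\frac{d-r}{2}$.
Together they rise by at most $\lambda r(d-r)$.

\item \emph{The regularizers.}
By the identity $\|u\|_k^2+\|v\|_k^2=\frac12\|u+v\|_k^2+\frac12\|u-v\|_k^2$, their sum falls by exactly $\frac{\lambda}{2}(d^2-r^2)$.
\end{itemize}
Adding these up,
\begin{equation}
\label{eq:compare}
\begin{split}
\bigl[F_S(h)-F_S(g)\bigr]+\bigl[F_{S^i}(h')-F_{S^i}(g')\bigr]
&\leq\lambda r(d-r)-\frac{\lambda}{2}(d^2-r^2)\\
&=-\frac{\lambda}{2}(d-r)^2<0 .
\end{split}
\end{equation}
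But both brackets are nonnegative, because $g$ and $g'$ are minimizers.
Hence $d\leq r$, and by~\eqref{eq:lip} the algorithm is uniformly stable with parameter $\rho r=\frac{\sigma^2\kappa^2}{\lambda N}$.

\medskip\noindent\textbf{Risk.}
Draw all $s_i$ and $s_i'$ independently from $\Im$.
Then $S^i$ has the same law as $S$ and is independent of $s_i$.
Therefore\footnote{All these expectations are finite. Any two training sets are linked by $N$ replacements, so all outputs of $\calA$ lie within $Nr$ of one another. By~\eqref{eq:lip}, $L(\calA_S,s)-L(f^\star,s)$ is then bounded uniformly in $S$ and $s$.}
\begin{align*}
\Exp[R(\calA_S)]
&=\Exp\Bigl[\frac1N\sum_{i\in[N]}L(\calA_{S^i},s_i)\Bigr]\\
&\leq\Exp[F_S(\calA_S)]+\rho r
&&(\text{stability and }\lambda\|\calA_S\|_k^2\geq0)\\
&\leq\Exp[F_S(f^\star)]+\rho r
&&(f^\star\in\calC)\\
&\leq R(f^\star)+\lambda B^2+\rho r
&&(\|f^\star\|_k\leq B),
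\end{align*}
which is part~2.
\end{proof}

\begin{remark}[\textbf{The choice of step}]
\label{remark:step}
If $t\in(0,\frac12]$ is fixed in advance, the same three estimates give $0\leq2\lambda rtd-2\lambda t(1-t)d^2$, that is, $d\leq r/(1-t)$.
This is why the midpoint loses a factor of two, and why earlier versions of the exchange need $t\to0$ to reach $r$.
Stopping at distance $r$ minimizes the right-hand side over $t$ and produces the square in~\eqref{eq:compare}.
\end{remark}

\begin{remark}[\textbf{Approximate minimizers}]
Inequality~\eqref{eq:compare} holds for any $g,g'\in\calC$ at distance $d>r$.
If a solver returns feasible points whose objective values are within $\varepsilon$ of optimal, its left-hand side is at least $-2\varepsilon$.
Hence $d\leq r+2\sqrt{\varepsilon/\lambda}$, and the solver is uniformly stable with parameter $\frac{\sigma^2\kappa^2}{\lambda N}+2\sigma\kappa\sqrt{\varepsilon/\lambda}$.
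\end{remark}

\section{Conclusion and future directions}

The stability guarantee of Huang and Vishnoi follows, with its optimal constant, from one comparison of objective values, and their risk guarantee follows by averaging.
The fairness constraint enters only through the fact that the segment between two fair classifiers consists of fair classifiers.
When the constraint is estimated from the training set, the two programs have different feasible sets and further hypotheses are needed.
It would be useful to know which hypotheses allow an equally direct argument in that case.

\appendix

\section{Proof of Corollary~\ref{cor:linear}}
\label{sec:linear}

\begin{proof}
Given $f,f'\in\calC$, write $f=f_\alpha$ and $f'=f_{\alpha'}$ with $\alpha,\alpha'$ in the span of $\phi(\calX)$.
Then $\|f-f'\|_k=\|\alpha-\alpha'\|_2$.
Since $\calC$ is convex, the gradient bound holds along the whole segment from $\alpha$ to $\alpha'$.
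The mean value theorem gives~\eqref{eq:lip} with $\rho=G$, and the rest of the proof in Section~\ref{sec:proof} applies unchanged.
\end{proof}

\section{Details of Remark~\ref{remark:scope}}
\label{sec:examples}

Both examples use $\calX=[0,\kappa]$ and $k(x,x')=xx'$.
The classifiers are $f_w(x)=wx$ for $w\in\R$, and $\|f_w\|_k=|w|$.

\paragraph{A constraint computed from the training set can destroy stability.}
Take $\kappa=1$, $p=2$, and the logistic loss, which is convex, differentiable and $1$-admissible.
Use the covariance constraint of~\cite{zafar} with threshold zero:
\[
\Omega_S(f)=\Bigl|\frac1N\sum_{j\in[N]}(z_j-\bar z)f(x_j)\Bigr|,
\qquad
\bar z=\frac1N\sum_{j\in[N]}z_j .
\]
Let $S$ have $x_j=y_j=1$ for every $j$, with both values of the sensitive attribute present.
Then $\Omega_S\equiv0$, so $\calA_S=f_{w_\lambda}$, where $w_\lambda$ minimizes $\ln(1+e^{-w})+\lambda w^2$.
This convex function does not depend on $N$ and has derivative $-1/2$ at zero, so $w_\lambda>0$.

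Now obtain $S^1$ by changing $x_1$ to $0$.
Then $\Omega_{S^1}(f_w)=|z_1-\bar z|\,|w|/N$, and $z_1\neq\bar z$ because $1<\bar z<2$.
The only feasible classifier is $f_0$.
At the sample $(1,1,1)$, the two losses differ by
\[
\ln2-\ln(1+e^{-w_\lambda})>0 .
\]
For fixed $\lambda$ this is a constant, so it exceeds $\frac{1}{\lambda N}$ for all large $N$.

\paragraph{The stability constant is attained.}
Take $\Omega\equiv0$ and $L(f,s)=-\sigma yf(x)$, and let $x_j=\kappa$ for every $j$.
With $\bar y$ the mean label, the objective is $-\sigma\kappa\bar y\,w+\lambda w^2$, which is minimized at $w=\frac{\sigma\kappa\bar y}{2\lambda}$.
Flipping one label changes $\bar y$ by $2/N$.
It therefore changes $w$ by $\frac{\sigma\kappa}{\lambda N}$, and the loss at any sample with $x=\kappa$ by exactly $\frac{\sigma^2\kappa^2}{\lambda N}$.

\end{document}
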